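# Line search can trap the linearized augmented Lagrangian method at a strict saddle

Claude

*Autonomous unpublished manuscript*

**Abstract** The homotopy linearized augmented Lagrangian method (HoLAL) alternates one backtracking gradient step with a dual step and an increase of the penalty. It has been conjectured to avoid strict saddles almost surely. We disprove this. When the backtracking factor is close to one and the dual step size is small, HoLAL converges from an open set of initial points to a global *maximizer* of a three-dimensional Burer–Monteiro problem with no spurious local minima. The failure survives all small $C^2$ perturbations of the data. Conversely, on a generic geometric grid of step sizes, no rule whose steps are of the order of the inverse penalty, linearly stable and rarely changed can trap a set of positive measure. This gives a simple repair. For analytic data and almost every initialization, every bounded run of the repaired method whose constraint Jacobian has full rank at its limit points converges to a second-order stationary point.

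**Keywords** Augmented Lagrangian · Nonlinear constraints · Line search · Saddle avoidance

## 1 Introduction

Consider the program

$$\min_x f(x)\quad\text{subject to}\quad A(x)=0, \tag{1}$$

with smooth $f:\mathbb R^d\to\mathbb R$ and $A:\mathbb R^d\to\mathbb R^m$. Its augmented Lagrangian is

$$\mathcal L_\beta(x,y)=f(x)+\langle A(x),y\rangle+\frac\beta2\|A(x)\|^2 .$$

The manuscript [1] proposes HoLAL, which takes a single backtracking gradient step on $\mathcal L_\beta$ between updates of $y$ and $\beta$, and analyzes its first-order stationarity. Section 5 of [1] also asserts that HoLAL almost surely does not converge to a saddle point if all saddles are strict. An author's note there says that this has not been verified.

The assertion is plausible. Gradient descent avoids strict saddles with constant steps [2], with vanishing steps [3, 5], and with a suitable line search [4]. Saddle avoidance is also what the main application of [1] needs.

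**Vignette: Burer–Monteiro factorization.** Substituting $X=UU^\top$ in a semidefinite program (SDP) with $m$ constraints gives [6]

$$\min_{U\in\mathbb R^{n\times r}}\langle C,UU^\top\rangle\quad\text{subject to}\quad B(UU^\top)=b. \tag{2}$$

Suppose that $r(r+1)/2>m$ and that the constraint gradients are linearly independent at every feasible point. Then, for almost every $C$, each second-order stationary point of (2) yields a solution of the SDP [7]. First-order stationarity gives no such guarantee, since it also holds at the worst feasible point.

**Contributions.** We settle the assertion of [1] and show how to recover its conclusion.

- *The assertion is false.* For a backtracking factor near one and a small dual step size, HoLAL converges from an open set to a nondegenerate global maximizer of an instance of (2) with $r=1$ (Theorem 1). The same holds for a quadratic objective with linear constraints. The trap persists under small changes of the data and of the initial point.
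- *Short steps that rarely change are safe.* Take steps of order $1/\beta_k$, below the stability limit, from a generic geometric grid. If they change $o(\sqrt N/\log^2N)$ times in $N$ iterations, then even an adversary can steer only a null set to a strict saddle (Theorem 2).
- *A small modification restores second-order stationarity.* Warm-start and cap the line search, and fix the dual clipping constant. For analytic data and almost every initialization, each bounded run with a full-rank Jacobian at its limit points then converges to a second-order stationary point (Theorem 3).

The trap comes from an interaction between the two ingredients of HoLAL. The growing penalty moves the saddle of $\mathcal L_\beta$, and the line search acts as a feedback controller that keeps the iterate balanced just ahead of it.

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, and $\mathrm DA$ is the Jacobian of $A$. Null sets refer to Lebesgue measure. As in [1, Section 5], the objective has no nonsmooth term.

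**Optimality conditions.** A feasible $x$ is *stationary* if $\nabla_x\mathcal L_0(x,\lambda)=0$ for some $\lambda$. Suppose also that $\mathrm DA(x)$ has full row rank, so that $\lambda$ is unique. Then $x$ is *second-order stationary* if $\nabla^2_{xx}\mathcal L_0(x,\lambda)$ is positive semidefinite on $\ker \mathrm DA(x)$. Otherwise it is a *strict saddle*.

**The method.** We study HoLAL without its stopping test.

> **Algorithm 1 (HoLAL [1]).** Input: $\beta_1,\gamma_0>0$, $\sigma_1\ge0$, $\theta\in(0,1)$ and $(x_1,y_1)$. Set $R=\|A(x_1)\|$. For $k=1,2,\dots$:
>
> 1. **(Penalty)** Set $\beta_k=\beta_1\sqrt k\log(k+1)/\log2$ and $G_k=\nabla_x\mathcal L_{\beta_k}(x_k,y_k)$.
> 2. **(Line search)** Let $\gamma_k$ be the largest $\gamma\in\Gamma:=\{\gamma_0\theta^i:i=0,1,\dots\}$ with
> $$\mathcal L_{\beta_k}(x_k-\gamma G_k,y_k)\le\mathcal L_{\beta_k}(x_k,y_k)-\frac\gamma2\|G_k\|^2. \tag{3}$$
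> 3. **(Primal step)** Set $x_{k+1}=x_k-\gamma_kG_k$.
> 4. **(Dual step)** Let $y_{k+1}-y_k$ be the projection of $\sigma_1A(x_{k+1})/\sqrt{k+1}$ onto the centered ball of radius $\sigma_1R\log^22/((k+1)\log^2(k+2))$.

Step 4 is the dual step size rule of [1], written as a projection. It ensures $\sum_k\|y_{k+1}-y_k\|<\infty$.

**Technical facts.** The relative increments $\delta_k=(\beta_{k+1}-\beta_k)/\beta_k$ satisfy

$$\delta_k\asymp1/k,\qquad \delta_k/\delta_{k+1}=1+O(1/k),\qquad \beta_k\uparrow\infty,\qquad\beta_k=o(k). \tag{4}$$

We also use the Łojasiewicz inequality [8] in its usual uniform form. If $\varphi$ is real analytic, $\mathcal K$ is compact and $\varphi_*\in\mathbb R$, there are $C,\epsilon>0$ and $\alpha\in(0,1)$ such that

$$|\varphi-\varphi_*|\le C\|\nabla\varphi\|^{1+\alpha}\quad\text{on }\mathcal K\cap\{|\varphi-\varphi_*|<\epsilon\}. \tag{5}$$

## 3 Line Search Near a Moving Saddle

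Fix the constants

$$s=\frac9{10},\qquad\kappa=\frac{337}{108}.$$

In our examples, $\mathcal L_\beta$ has curvatures close to $\beta$ and $s\beta$ normal to the feasible set, and curvature $-1$ along it. Write $G_k/\delta_k=(n,v,w)$ in these directions. Appendix A shows that, up to small errors, the accepted step is $h/\beta_k$ and the normal components follow the map $F_w$, where

$$h=\frac{n^2+v^2+w^2}{n^2+sv^2},\qquad F_w(n,v)=\big((1-h)n+1,\ (1-sh)v+\zeta\big). \tag{6}$$

The forcing $(1,\zeta)$ comes from the increase of the penalty. The tangential component changes slowly:

$$w^+\approx w+\beta_k^{-1}h\,(w-\kappa n).$$

If $h$ were prescribed, any deviation of $w$ from equilibrium would grow. The next lemma, proved in Appendix D, shows that the line search can reverse this.

**Lemma 1 (A stabilizing cycle)** *There are $\zeta\in(0,1)$, $w_0>0$ and a smooth curve $w\mapsto P(w)\in\mathbb R^2$, defined near $w_0$, with these properties.*

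1. *$P(w)$ is a fixed point of $F_w^3$, and $n\neq0$ along its orbit.*
2. *The derivative of $F_{w_0}^3$ at $P(w_0)$ has spectral radius less than one.*
3. *Let $h_1,h_2,h_3$ be the values of $h$ on the orbit, and put $\Phi(w)=w(h_1+h_2+h_3)$. Then $\Phi(w_0)=3\kappa$ and $\Phi'(w_0)<0$.*

The quantity $\Phi(w)$ measures the distance traveled downhill in one cycle. Its negative derivative means that a steeper slope produces *less* motion. An iterate that slides too far from the saddle slows down, and the saddle catches up.

## 4 Convergence to a Strict Saddle

Write $x=(p,q,u)\in\mathbb R^3$, let $M>0$, and take

$$f_0(x)=-\tfrac12(u-\kappa p)^2 .$$

We pair this objective with either of two constraint maps:

$$A_0(x)=M\big(p,\ \sqrt s\,q\big),\qquad x_*=0, \tag{7}$$

$$A_1(x)=\frac M2\big(p^2+(u-\kappa p)^2-1,\ \sqrt s\,(q^2-1)\big),\qquad x_*=(1,1,\kappa). \tag{8}$$

In both cases $x_*$ is a strict saddle and a global maximizer on the feasible set.

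Problem (8) is an instance of (2) with $n=3$, $m=2$ and $r=1$. Its feasible set consists of two ellipses, and its SDP relaxation is exact, with value $-1/2$. Every stationary point is a nondegenerate global minimizer or maximizer. The following result is proved in Appendix A.

**Theorem 1 (HoLAL can converge to a maximizer)** *Fix any $\beta_1,\gamma_0>0$ and any $M$ with $M^2\beta_1>\max(100,2/\gamma_0)$. For each of the problems (7) and (8), there are $\theta_0\in(0,1)$, $\sigma_0>0$ and a nonempty open set $\Omega\subset\mathbb R^3\times\mathbb R^2$ such that Algorithm 1 satisfies*

$$x_k\to x_*\qquad\text{for all }(x_1,y_1)\in\Omega,\quad\theta\in[\theta_0,1),\quad\sigma_1\in[0,\sigma_0].$$

*The iterates stay in a closed ball on which the constraint Jacobian has full row rank. The same $\theta_0,\sigma_0,\Omega$ work for all data that are sufficiently $C^2$-close on this ball, with $x_*$ replaced by a nearby strict saddle.*

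**Uniform regularity.** The regularity condition of [1] does not prevent the trap. Problem (7) satisfies $\|\mathrm DA_0^\top v\|\ge\nu\|v\|$ everywhere with $\nu=M\sqrt s$, which can be arbitrarily large.

**Dual initialization.** Replacing $f$ by $f+\langle\bar y,A\rangle$ shifts the dual iterates by $-\bar y$ and leaves the constrained problem unchanged. The trap therefore also occurs with $y_1=0$, for an open set of $x_1$. Taking $\sigma_1=0$ gives a counterexample for the single-loop quadratic penalty method.

**Other schedules.** The proof uses the schedule only through (4). It also applies to $\beta_k=\beta_1k^a$ for every $a\in(0,1)$.

**Limitations.** We do not estimate $\theta_0$, $\sigma_0$ or the size of $\Omega$. Whether traps exist for coarse backtracking, such as $\theta=1/2$, remains open.

## 5 Local Optimality

The trapped runs take long steps and change their step size at every iteration. We now exclude traps for every rule that does neither.

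A *run* is a sequence generated by Steps 1, 3 and 4 with arbitrary choices $\gamma_k\in\Gamma$. Call it *quiet* if

$$\liminf_k\gamma_k\beta_k>0,\qquad\limsup_k\gamma_k\beta_k\|\mathrm DA(x_k)\|^2<2, \tag{9}$$

$$\#\{k\le N:\gamma_k\ne\gamma_{k-1}\}=o\big(\sqrt N/\log^2N\big). \tag{10}$$

**Theorem 2 (Quiet runs avoid strict saddles)** *Let $f,A$ be $C^3$. Fix $\beta_1,\sigma_1,\theta$, and let $R\ge0$ be a constant independent of $x_1$. For almost every $\gamma_0>0$, the set of initial pairs $(x_1,y_1)$ from which some quiet run converges to a strict saddle is null.*

The steps may depend on the initial pair in any way. There are uncountably many admissible step sequences, so avoidance for each fixed sequence would not suffice. The proof, in Appendix B, compares the number of finite step histories with the expansion at the saddle.

> **Algorithm 2 (Safeguarded HoLAL).** Run Algorithm 1 with $R$ given as an input and with Step 2 replaced by:
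>
> 2′. Let $\gamma_k$ be the largest $\gamma\in\{\gamma_{k-1}\theta^i:i=0,1,\dots\}$ that satisfies (3) and $\gamma\beta_k\|\mathrm DA(x_k)\|^2\le1$.

To apply Theorem 2, we need the iterates to converge. This follows from the next lemma, proved in Appendix E.

**Lemma 2 (Square-summable residuals)** *Let $f,A$ be real analytic. Suppose that the iterates of Algorithm 1 or 2 are bounded and that $\mathrm DA$ has full row rank at their limit points. Then*

$$\sum_k\big(\|G_k\|^2+\|A(x_k)\|^2\big)<\infty .$$

**Theorem 3 (Second-order stationarity)** *Let $f,A$ be real analytic and fix $\beta_1,\sigma_1,\theta,R$. For almost every $\gamma_0$ and almost every $(x_1,y_1)$, the following holds. If the iterates of Algorithm 2 are bounded and $\mathrm DA$ has full row rank at their limit points, then $x_k$ converges to a second-order stationary point of (1).*

The proof is in Appendix C.

**Global optimality.** If every stationary point is a local minimizer or a strict saddle, the limit in Theorem 3 is a local minimizer. For (8) it is a global minimizer. Under the conditions of [7] recalled in Section 1, it solves the SDP.

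**Convergence rate.** Under the hypotheses of Lemma 2,

$$\min_{k\le N}\big(\|G_k\|^2+\|A(x_k)\|^2\big)=o(1/N).$$

The bound for $\|G_k\|^2$ in [1] is $\widetilde O(1/\sqrt N)$. Our rate is asymptotic on each analytic instance and is not a uniform worst-case bound.

## 6 Related Works

Almost sure saddle avoidance for first-order methods is developed in [2] and extended to varying steps in [3, 5]. Hong, Lee and Razaviyayn [9] treat a primal-dual method with linear constraints and fixed parameters. Sahin et al. [10] obtain approximate second-order stationarity for nonlinear constraints through a second-order inner solver.

The closest work is that of Muşat and Boumal [4], who prove avoidance for a fixed objective with a modified Armijo search. We borrow from them the warm start and the use of a generic initial step. In their analysis the step size eventually becomes constant along a convergent run. With a diverging penalty it changes infinitely often, at times that depend on the run.

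Projected gradient descent can converge to a saddle on the boundary of an inequality-constrained set with positive probability [11]. Our examples have only smooth, regular equality constraints and a nondegenerate saddle.

The study of steepest descent as a dynamical system on gradients goes back to Akaike [12]. The map (6) is a forced system of that kind. The counting argument behind Theorem 2 follows the idea of data-rate and invariance entropy bounds in control theory [13, 14].

Recent Łojasiewicz-type analyses of smoothing and penalty methods include [15, 16]. Lemma 2 needs only the classical inequality, applied to the ordinary Lagrangian.

## A Proof of Theorem 1

Multiplying $A$ by $M$ is equivalent to multiplying $\beta_1,\sigma_1$ by $M^2$ and rescaling $y$. We may therefore take $M=1$ and $\beta_1>\max(100,2/\gamma_0)$. Let $\zeta,w_0,P$ be as in Lemma 1, and put $\bar y=-(1,\zeta/\sqrt s)$.

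We first treat data $(f,A)$ within $\eta$ of $(f_0,A_0)$ in $C^2(\mathcal B)$. Here $\mathcal B$ is a centered ball of radius at least one, to be chosen later. Assume the normalization

$$\nabla f(0)=0,\qquad A(0)=0,\qquad \mathrm DA(0)e_3=0, \tag{11}$$

and suppose that

$$\|y_1-\bar y\|\le\eta,\qquad\|y_{k+1}-y_k\|\le\frac{\eta}{k\log^2(k+1)}. \tag{12}$$

Thus $y_k=\bar y+O(\eta)$ for all $k$. For an integer $k_0$, set

$$\xi=\eta+(1-\theta)+\sup_{k\ge k_0}\big(\beta_k/k+1/\beta_k\big).$$

In Steps 1 and 2, $k\ge k_0$ and $\xi$ is small. The implied constants do not depend on $k,k_0,\eta,\theta$ or $\mathcal B$.

**Step 1: the rescaled recursion.** For the model $(f_0,A_0)$, the gradient $g=\nabla_x\mathcal L_\beta(x,\bar y)$ has components

$$g_1=\beta p-\kappa g_3-1,\qquad g_2=s\beta q-\zeta,\qquad g_3=\kappa p-u. \tag{13}$$

Let $\|x\|\le5/\beta$ and $y=\bar y+O(\eta)$. Then $y+\beta A(x)$ is bounded, and (11) gives $\mathrm DA(x)e_3=O(\eta/\beta)$. The gradient for $(f,A)$ therefore differs from (13) by $O(\eta)$ in its first two components and by $O(\eta/\beta)$ in the third. Solving for $x$ yields

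$$\beta x=(1,\zeta/s,\kappa)+O\big(\eta+\beta\|\nabla_x\mathcal L_\beta(x,y)\|\big). \tag{14}$$

Note that $\|(1,\zeta/s,\kappa)\|<3.5$. In the same region,

$$\nabla^2_{xx}\mathcal L_\beta=\begin{pmatrix}\beta\big(\operatorname{diag}(1,s)+O(\eta+1/\beta)\big)&(\kappa,0)^\top+O(\eta)\\ (\kappa,0)+O(\eta)&-1+O(\eta)\end{pmatrix}. \tag{15}$$

Put $z_k=(n_k,v_k,w_k)=G_k/\delta_k$. Fix a compact neighborhood $\mathcal K\subset\mathbb R^3$ of the cycle at $w_0$ on which $n\ne0$. Suppose that

$$z_k\in\mathcal K,\qquad\|x_k\|\le4/\beta_k. \tag{16}$$

Since $\gamma_0\|G_k\|=O(1/k)$, the whole trial segment $\{x_k-\gamma G_k:0\le\gamma\le\gamma_0\}$ lies in the ball of radius $5/\beta_{k+1}$. By Taylor's theorem, (3) is equivalent to

$$\gamma\,G_k^\top\bar HG_k\le\|G_k\|^2, \tag{17}$$

where $\bar H$ is the Hessian at a point of that segment.

Let $h=h(z_k)$ be as in (6). By (15), all trial steps below $(h-O(\xi))/\beta_k$ pass, and all those above $(h+O(\xi))/\beta_k$ fail. Consecutive trial steps have ratio $\theta$, and $\gamma_0\beta_k$ is large. Hence

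$$\gamma_k\beta_k=h+O(\xi).$$

With $\widetilde H$ the average Hessian on the accepted segment,

$$G_{k+1}=(I-\gamma_k\widetilde H)G_k+\mathrm DA(x_{k+1})^\top\big(\delta_k\beta_kA(x_{k+1})+y_{k+1}-y_k\big).$$

Apply (14) at $x_k$, and use (12) and $\beta_k\|x_{k+1}-x_k\|=O(\xi)$. The first two components of the last term are then $\delta_k((1,\zeta)+O(\xi))$. Its third component is $O(\eta\delta_k/\beta_k)$. Also, $\delta_k/\delta_{k+1}=1+O(\xi/\beta_k)$ by (4). Consequently,

$$\begin{aligned}(n_{k+1},v_{k+1})&=F_{w_k}(n_k,v_k)+O(\xi),\\ w_{k+1}&=w_k+\beta_k^{-1}\big(h\,(w_k-\kappa n_k)+O(\xi)\big).\end{aligned} \tag{18}$$

In particular $z_{k+1}$ is bounded, so (14) gives $\|x_{k+1}\|\le4/\beta_{k+1}$.

**Step 2: an invariant region.** By Lemma 1, there is a norm $\|\cdot\|_*$ in which $F_w^3$ contracts near $P(w)$ by a factor $1-c<1$, uniformly for $w$ near $w_0$. For small $\tau>0$, define

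$$\mathcal T=\{(n,v,w):|w-w_0|\le\tau,\ \|(n,v)-P(w)\|_*\le\tau^2\}.$$

Suppose that $z_k\in\mathcal T$ and $\|x_k\|\le4/\beta_k$. For small $\tau$ and $\xi$, condition (16) holds at $k$, $k+1$ and $k+2$, so we may apply (18) three times.

Summing the first coordinate of (6) over an exact cycle gives $\sum_ih_in_i=3$. It follows that

$$\|(n_{k+3},v_{k+3})-P(w_{k+3})\|_*\le(1-c)\tau^2+O(\xi), \tag{19}$$

$$w_{k+3}-w_k=\beta_k^{-1}\big(\Phi(w_k)-3\kappa+O(\tau^2+\xi)\big). \tag{20}$$

Choose $\tau$ small, and then choose a sufficiently small $\xi_0\ll\tau^2$. For $\xi\le\xi_0$, the right side of (19) is at most $\tau^2$, and the increment (20) has magnitude at most $\tau/2$.

If $|w_k-w_0|\ge\tau/2$, this increment points toward $w_0$, because $\Phi(w_0)=3\kappa$ and $\Phi'(w_0)<0$. Thus $z_{k+3}\in\mathcal T$ in all cases. By induction, $\|x_j\|\le4/\beta_j$ for every $j\ge k$, and $x_j\to0$.

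Fix $k_0$ so that the supremum in the definition of $\xi$ is at most $\xi_0/2$.

**Step 3: reaching the region from the first iteration.** Consider the model with $y\equiv\bar y$. Let $\mathcal O$ be the set of $x$ with $\|x\|<4/\beta_{k_0}$ whose rescaled gradient at time $k_0$ lies in the interior of $\mathcal T$. The affine map (13) is invertible, so (14) shows that $\mathcal O$ is nonempty and open.

Let $H_k$ be the model Hessian and $g$ the model gradient at time $k$. Define the exact line search map

$$E_k(x)=x-\frac{\|g\|^2}{g^\top H_kg}\,g\qquad\text{on }\mathcal D_k=\{x:\gamma_0\,g^\top H_kg>\|g\|^2\}.$$

We claim that $E_k$ has dense range. One eigenvalue of $H_k$ is $\lambda_2=s\beta_k$. The remaining block has determinant $-\beta_k$ and a diagonal entry $\beta_k-\kappa^2>s\beta_k$. Hence the eigenvalues satisfy $\lambda_1>\lambda_2>0>\lambda_3$.

Take a target point whose gradient $g^+$ has nonzero components along the first two eigenvectors. In the eigenbasis, the function

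$$\gamma\mapsto\sum_{j=1}^3\frac{(g_j^+)^2}{1-\gamma\lambda_j}$$

runs from $-\infty$ to $+\infty$ on $(1/\lambda_1,1/\lambda_2)$. At a zero $\gamma$, put $g=(I-\gamma H_k)^{-1}g^+$. Then $\langle g,g^+\rangle=0$, so $\gamma=\|g\|^2/(g^\top H_kg)$. Moreover $\gamma<1/(s\beta_1)<\gamma_0$. The point with gradient $g$ therefore lies in $\mathcal D_k$ and is mapped to the target. This proves the claim.

Since $E_k$ is continuous on an open set, the preimage of any nonempty open set is nonempty and open. Working backward from $\mathcal O$, we obtain $\bar x_1$ whose orbit under $E_1,\dots,E_{k_0-1}$ ends in $\mathcal O$. Choose $\mathcal B$ to contain all trial segments of this finite orbit in its interior.

Now let $\eta\to0$, $\theta\to1$ and $x_1\to\bar x_1$. At each of the finitely many iterations, $\bar H$ in (17) tends to $H_k$ uniformly in the trial step. The backtracking steps therefore tend to the exact steps.

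Hence there are $\eta>0$ and $\theta_0<1$, with $\eta+1-\theta_0\le\xi_0/2$, such that $\|x_1-\bar x_1\|<\eta$ and $\theta\ge\theta_0$ imply the hypotheses of Step 2 at time $k_0$. For these initial points $R$ is bounded, so the second condition in (12) holds for all small $\sigma_1$. This proves convergence for normalized data.

**Step 4: perturbed data and problem (8).** The map $(x,y)\mapsto\nabla\mathcal L_0(x,y)$ of the model is linear and invertible. Any sufficiently $C^2$-close problem therefore has a stationary pair $(\hat x,\hat y)$ near zero, and $\hat x$ is a strict saddle.

Translate $\hat x$ to zero and rotate $\ker \mathrm DA(\hat x)$ onto the third axis. Replace $f$ by $f+\langle\hat y,A\rangle$ and $y$ by $y-\hat y$. These changes commute with the algorithm, produce (11), and tend to the identity with the perturbation. After slightly enlarging $\mathcal B$ and shrinking the neighborhoods, we can thus drop (11).

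Finally, for problem (8), put $x=x_*+\epsilon\tilde x$ and $y=\epsilon\tilde y$. In the new variables, Algorithm 1 is the same algorithm with the same parameters, applied to

$$\epsilon^{-2}f_0(x_*+\epsilon\tilde x)=f_0(\tilde x),\qquad\epsilon^{-1}A_1(x_*+\epsilon\tilde x)=A_0(\tilde x)+O(\epsilon).$$

The error is measured in $C^2(\mathcal B)$. A small fixed $\epsilon$ gives all the assertions for (8). ∎

## B Proof of Theorem 2

**Step 1: localization.** Consider a quiet run converging to a strict saddle, and put $a_k=A(x_k)$. Taylor expansion gives

$$a_{k+1}=\big(I-\gamma_k\beta_k\mathrm DA(x_k)\mathrm DA(x_k)^\top\big)a_k+O(1/\beta_k+\|a_k\|^2).$$

By (9) and full rank, the matrix is eventually a uniform contraction. Since $a_k\to0$ and $\beta_{k+1}/\beta_k\to1$, the sequence $\beta_ka_k$ is bounded. So for some integer $L$ and all large $k$,

$$\|y_k\|\le L,\qquad\beta_k\|a_k\|\le L,\qquad\gamma_k\beta_k\ge1/L,\qquad\gamma_k\beta_k\|\mathrm DA(x_k)\|^2\le2-1/L. \tag{21}$$

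Fix $L$ and a strict saddle $x_*$ with multiplier $\lambda_*$. Let the columns of $T$ be an orthonormal basis of $\ker \mathrm DA(x_*)$. Let $\pi$ be the nearest-point projection onto the feasible manifold, which is $C^2$ near $x_*$. Then

$$u=T^\top(\pi(x)-x_*),\qquad a=A(x)$$

are local $C^2$ coordinates. We work in the convex regions

$$\mathcal R_k=\{(u,a,y):\|u\|\le\tau,\ \|a\|\le L/\beta_k,\ \|y\|\le L\}.$$

For small $\tau$ and large $k$, the steps of a run in $\mathcal R_k$ that obeys (21) satisfy

$$1/L\le\gamma_k\beta_k\le\big(2-1/(2L)\big)/\|\mathrm DA(x_*)\|^2. \tag{22}$$

**Step 2: separation under a common step.** Put $H=T^\top\nabla^2_{xx}\mathcal L_0(x_*,\lambda_*)T$. Apply one step $\gamma$ satisfying (22) to two states in $\mathcal R_k$. We claim that their differences obey

$$\begin{aligned}\|\Delta u^+-(I-\gamma H)\Delta u\|&\le\xi\gamma(\|\Delta u\|+\|\Delta y\|)+C\gamma\|\Delta a\|,\\ \|\Delta a^+\|&\le(1-c)\|\Delta a\|+C\gamma(\|\Delta u\|+\|\Delta y\|),\\ \|\Delta y^+\|&\le\|\Delta y\|+\sigma_1k^{-1/2}\|\Delta a^+\|.\end{aligned} \tag{23}$$

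Here $c,C>0$ are fixed, and $\xi\to0$ as $\tau\to0$ and $k\to\infty$.

To see this, let $e=-\gamma(\nabla f+\mathrm DA^\top(y+\beta_ka))$ be the primal displacement. To first order in $e$, the coordinates change by

$$\begin{aligned}\mathrm Du\,e&=-\gamma\big(\mathrm Du\,\nabla f+\mathrm Du\,\mathrm DA^\top(y+\beta_ka)\big),\\ \mathrm DA\,e&=-\gamma\big(\mathrm DA\,\nabla f+\mathrm DA\,\mathrm DA^\top(y+\beta_ka)\big).\end{aligned}$$

We use four facts.

- The vector $y+\beta_ka$ is bounded on $\mathcal R_k$.
- The $C^1$ matrix $\mathrm Du\,\mathrm DA^\top$ vanishes when $a=0$. It is therefore $O(1/\beta_k)$, and its $u$-derivative is $o(1)$.
- When $a=0$, we have $\mathrm Du\,\nabla f=\mathrm Du\,\nabla_x\mathcal L_0(\cdot,\lambda_*)$. Its $u$-derivative at $x_*$ is $H$.
- By (22), $I-\gamma\beta_k\mathrm DA\,\mathrm DA^\top$ is a uniform contraction.

These give the derivative bounds corresponding to the first two lines of (23) for the first-order terms.

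The Taylor remainder of the coordinate map has derivative $o(\|e\|)$ in $x$ and $O(\|e\|)$ in $e$. The quantities $e$, $\partial_ue$ and $\partial_ye$ are $O(\gamma)$, while $\partial_ae=O(1)$. The remainder thus contributes $o(\gamma)$ to derivatives in $(u,y)$ and $O(\gamma)$ to derivatives in $a$. Integrating along a segment in $\mathcal R_k$ proves the first two lines. The third holds because projections are nonexpansive and $R$ is fixed.

Split $u=u_-+u_+$ along the negative and nonnegative eigenspaces of $H$. Choose $\mu>0$ so that the negative eigenvalues are at most $-\mu$. Define

$$V=\|\Delta u_-\|-\|\Delta u_+\|-\epsilon\|\Delta a\|-\|\Delta y\|,\qquad\epsilon=\frac{\mu}{16C}.$$

If $V>0$, then $\|\Delta u\|+\|\Delta y\|\le2\|\Delta u_-\|$, and (23) gives

$$V^+\ge V+\gamma\big(\mu-4\xi-2C\epsilon-2C\sigma_1k^{-1/2}\big)\|\Delta u_-\|+\big(\epsilon c-2C\gamma-\sigma_1k^{-1/2}\big)\|\Delta a\|.$$

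For small $\tau$ and all sufficiently large $k$, we conclude that

$$V>0\quad\Longrightarrow\quad V^+\ge(1+\mu\gamma/2)V. \tag{24}$$

**Step 3: counting histories.** Fix a sufficiently large $k_0$ and steps $\gamma_{k_0},\dots,\gamma_{N-1}$ satisfying (22). Consider the compact set of states at time $k_0$ whose orbit under these steps lies in $\mathcal R_k$ for $k_0\le k\le N$.

At time $N$ we have $V\le2\tau$. By (24), two such states that differ only in $u_-$ are at distance at most

$$2\tau\prod_{k=k_0}^{N-1}(1+\mu\gamma_k/2)^{-1}\le\exp\big(-c_1\sqrt N/\log N\big)$$

for large $N$. The constant $c_1>0$ is independent of the steps. By Fubini's theorem, the set has measure $O(\exp(-c_1\sqrt N/\log N))$.

At each time, a bounded number of elements of $\Gamma$ satisfy (22). There are thus at most $(C_1N)^{j+1}$ histories with at most $j$ changes. For $j\le(c_1/4)\sqrt N/\log^2N$ and large $N$, this number is at most $\exp((c_1/2)\sqrt N/\log N)$.

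The union $Z_N$ of the corresponding sets of states therefore has measure tending to zero. By (10), a quiet run that obeys (21) and stays in the regions $\mathcal R_k$ from time $k_0$ has its state at that time in $\liminf_NZ_N$. This is a null set.

**Step 4: returning to the initial pair.** For each $(x,y)$ and $k$, the matrix $I-\gamma\nabla^2_{xx}\mathcal L_{\beta_k}(x,y)$ is singular for at most $d$ values of $\gamma$. By Fubini's theorem, for almost every $\gamma_0$, all primal maps with $\gamma\in\Gamma$ have nonsingular derivative almost everywhere.

By the inverse function theorem, preimages of null sets under these maps are null. The dual step is a measure-preserving shear. Since there are countably many histories before time $k_0$, the initial pairs leading into $\liminf_N Z_N$ form a null set.

For each $L$, countably many of the neighborhoods constructed above cover all strict saddles. A countable union over $L$, these neighborhoods and $k_0$ completes the proof. ∎

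## C Proof of Theorem 3

Along a bounded run, the gradient and Hessian of $\mathcal L_{\beta_k}(\cdot,y_k)$ are $O(\beta_k)$ on a fixed neighborhood of the iterates. Both tests in Step 2′ therefore accept every $\gamma\le c/\beta_k$, for some $c>0$. By induction,

$$\gamma_k\ge\min(\gamma_0,\theta c/\beta_k). \tag{25}$$

The same bound holds for bounded runs of Algorithm 1.

In Algorithm 2, each change multiplies the step by at most $\theta$. By (25), there are $O(\log N)$ changes in $N$ iterations. Together with the cap in Step 2′, this shows that the run is quiet.

Full rank at the limit points and the cap give $\gamma_k=O(1/\beta_k)$, so $\sum_k\gamma_k^2<\infty$. Lemma 2 and the Cauchy–Schwarz inequality yield

$$\sum_k\|x_{k+1}-x_k\|=\sum_k\gamma_k\|G_k\|<\infty.$$

Thus $x_k$ converges, and its limit is feasible. Since $G_k\to0$ and the limiting Jacobian has full row rank, $y_k+\beta_kA(x_k)$ converges to a multiplier for the limit. By Theorem 2, this stationary point is not a strict saddle outside a null set of initial pairs. ∎

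## D Proof of Lemma 1

Put $v=\zeta V$, $e=\zeta^2$ and $w^2=1+\omega$. The map (6) becomes

$$n^+=1-\frac{1+\omega+et}{n},\qquad V^+=\rho V+1,$$

where

$$h=\frac{n^2+eV^2+1+\omega}{n^2+seV^2},\qquad\rho=1-sh,\qquad t=\rho V^2 .$$

Denote its third iterate by $(\mathcal N,\mathcal V)$.

**The unperturbed map.** At $e=\omega=0$, the first coordinate is $n^+=1-1/n$, which has order three. With $Q(n)=n^2-n+1$, its derivative is $1/n^2=Q(n^+)/Q(n)$.

For the orbit $n_1=n,n_2,n_3$, put $c_i=n_i/Q(n_i)$. Then

$$c_1+c_2+c_3=\frac{n+n(n-1)+(1-n)}{Q(n)}=1.$$

The chain rule gives

$$\mathcal N=n-Q(n)\Big(\omega+e\sum_ic_it_i\Big)+O(\omega^2+e^2), \tag{26}$$

with $t_i$ evaluated on the unperturbed orbit of $(n,V)$.

**A curve of cycles.** We work near the orbit $(-1/2,3,2/3)$. On this orbit $\rho_2=0$, so $\mathcal V_V=0$. Also $\mathcal N_V=0$ and $\mathcal N_\omega=-7/4$.

The implicit function theorem therefore solves $(\mathcal N,\mathcal V)=(n,V)$ for analytic functions $\omega(n,e)$ and $V(n,e)$ near $(-1/2,0)$. We have $\omega(n,0)=0$, and (26) gives

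$$\partial_n\omega=-e\big(\psi'(n)+O(e)\big),\qquad\psi(n)=\sum_ic_it_i. \tag{27}$$

Here $\psi$ is evaluated on the unperturbed periodic orbit.

To compute $\psi'(-1/2)$, differentiate with respect to $n_1$, using cyclic indices and

$$n_i'=\frac{Q(n_i)}{Q(n_1)},\qquad h_i=1+n_i^{-2},\qquad c_i'=\frac{1-n_i^2}{Q(n_i)Q(n_1)},\qquad V_{i+1}'=\rho_i'V_i+\rho_iV_i'.$$

All decimals in the following table are exact.

| | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| $n_i$ | $-1/2$ | $3$ | $2/3$ |
| $n_i'$ | $1$ | $4$ | $4/9$ |
| $h_i$ | $5$ | $10/9$ | $13/4$ |
| $h_i'$ | $16$ | $-8/27$ | $-3$ |
| $c_i$ | $-2/7$ | $3/7$ | $6/7$ |
| $c_i'$ | $12/49$ | $-32/49$ | $20/49$ |
| $\rho_i$ | $-3.5$ | $0$ | $-1.925$ |
| $\rho_i'$ | $-14.4$ | $4/15$ | $2.7$ |
| $V_i$ | $-0.925$ | $4.2375$ | $1$ |
| $V_i'$ | $0.52475$ | $11.483375$ | $1.13$ |
| $t_i$ | $-2.9946875$ | $0$ | $-1.925$ |
| $t_i'$ | $-8.92324375$ | $4.788375$ | $-1.6505$ |

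Consequently,

$$\psi'(-1/2)=\frac{22.3086125}{7}-\frac{74.43625}{49}>0,\qquad\sum_ih_i=\frac{337}{36}=3\kappa,\qquad\sum_ih_i'=\frac{343}{27}>0.$$

**The sign of $\Phi'$.** Regard $\Phi=\sqrt{1+\omega}\sum_ih_i$ as a function of $(n,e)$. At $(-1/2,0)$ it equals $3\kappa$ and has positive $n$-derivative. For small $e>0$, there is thus $n(e)\to-1/2$ with $\Phi(n(e),e)=3\kappa$.

At this point $\partial_n\Phi>0$, whereas $\partial_n\omega<0$ by (27). We can therefore parametrize the cycles by $w=\sqrt{1+\omega}$, and $\Phi'(w_0)<0$ at the corresponding value $w_0$.

**Stability.** Let $D$ be the derivative of $(\mathcal N,\mathcal V)$ in $(n,V)$ at this cycle. As $e\to0$, its eigenvalues tend to $1$ and $0$, so they are real for small $e$. Differentiating the fixed-point equations in $n$ gives

$$(I-D)\binom{1}{\partial_nV}=\binom{\mathcal N_\omega}{\mathcal V_\omega}\partial_n\omega .$$

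By Cramer's rule,

$$\det(I-D)=\partial_n\omega\,\big(\mathcal N_\omega(1-\mathcal V_V)+\mathcal N_V\mathcal V_\omega\big)=\partial_n\omega\,\big(-\tfrac74+o(1)\big)>0.$$

The eigenvalue near $1$ is therefore less than $1$. Fixing a small $e>0$ and setting $\zeta=\sqrt e$ completes the proof. ∎

## E Proof of Lemma 2

All estimates below are for large $k$. Write

$$A_k=A(x_k),\qquad\lambda_k=y_k+\beta_kA_k,\qquad b_k=\beta_k-\beta_{k-1},\qquad d_k=\|y_k-y_{k-1}\|.$$

Then $b_k=O(\log k/\sqrt k)$ and $\sum_kd_k<\infty$. The bound (25) uses only boundedness of the run, and it gives $\gamma_k\beta_k\ge c>0$. Since $G_k=\nabla f(x_k)+\mathrm DA(x_k)^\top\lambda_k$, full rank at the limit points implies

$$\beta_k\|A_k\|\le C(1+\|G_k\|). \tag{28}$$

**Convergence of the values.** Put $\ell_k=\mathcal L_{\beta_k}(x_k,y_k)$ and $m_k=\mathcal L_{\beta_{k-1}}(x_k,y_{k-1})$. By (28),

$$|\ell_k-m_k|\le\tfrac12b_k\|A_k\|^2+d_k\|A_k\|\le Cr_k(1+\|G_k\|^2),\qquad r_k:=\frac{b_k}{\beta_k^2}+\frac{d_k}{\beta_k}.$$

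Since $r_k=o(1/\beta_k)$, the test (3) gives $m_{k+1}\le m_k+Cr_k$. Moreover $\sum_{j\ge k}r_j=O(1/\beta_{k-1})$, and $m_k$ is bounded below. Thus $m_k$ converges to some $f_*$, and

$$W_k:=\beta_{k-1}(m_k-f_*)$$

is bounded below.

**A weighted descent inequality.** Let $e_k=\mathcal L_0(x_k,\lambda_k)-f_*$, which equals $\ell_k-f_*+\beta_k\|A_k\|^2/2$. Multiplying (3) by $\beta_k$ gives

$$\begin{aligned}W_{k+1}-W_k&\le b_k(\ell_k-f_*)+\beta_{k-1}(\ell_k-m_k)-\tfrac c2\|G_k\|^2\\&\le b_ke_k+Cd_k(1+\|G_k\|^2)-\tfrac c2\|G_k\|^2.\end{aligned} \tag{29}$$

The preceding estimates show that $|e_k|=o(1)(1+\|G_k\|^2)$. If $\|G_k\|>1$, it follows that $b_k|e_k|\le(c/8)\|G_k\|^2$.

On the remaining indices, $(x_k,\lambda_k)$ lies in a fixed compact set and $e_k\to0$. The full gradient of $\mathcal L_0$ there is $(G_k,A_k)$. By (5), (28) and Young's inequality,

$$b_k|e_k|\le Cb_k\big(\|G_k\|+1/\beta_k\big)^{1+\alpha}\le\tfrac c8\|G_k\|^2+Cb_k^{2/(1-\alpha)}+Cb_k\beta_k^{-1-\alpha}.$$

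The last two terms are summable. Hence (29) gives

$$W_{k+1}-W_k\le-\tfrac c4\|G_k\|^2+\epsilon_k,\qquad\sum_k\epsilon_k<\infty.$$

Since $W_k$ is bounded below, $\sum_k\|G_k\|^2<\infty$. Finally, (28) gives $\|A_k\|=O(1/\beta_k)$, and $\sum_k\beta_k^{-2}<\infty$. ∎

## References

1. Linearized augmented Lagrangian framework for solving non-convex problems. Draft manuscript.
2. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176 (2019).
3. I. Panageas, G. Piliouras, X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. NeurIPS (2019).
4. A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. Preprint (2025).
5. A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
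6. S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95 (2003).
7. N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73 (2020).
8. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS (1963).
9. M. Hong, J. D. Lee, M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. ICML (2018).
10. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. NeurIPS (2019).
11. M. Nouiehed, J. D. Lee, M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. Preprint (2018).
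12. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959).
13. G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43 (2004).
14. F. Colonius, C. Kawan. Invariance entropy for control systems. *SIAM J. Control Optim.* 48 (2009).
15. M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306.
16. J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
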